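\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{NN}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\len}{len}

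\begin{document}

\title{Sharp weights for global approximation by additive families and by single signature coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the weights for which the global universal approximation theorem of Cuchiero, Schmocker and Teichmann for functional input neural networks is valid. In the stated generality it fails, already for a quadratic weight on the plane. It holds for all additive families if and only if the weight of the hidden layer admits no band-limited multiplier, which for regular weights means that its logarithmic integral diverges. The same mechanism decides whether the one-dimensional marginals of the time-extended signature determine the law of a random path. For absolutely continuous paths in dimension at least two whose length $L$ satisfies $\E[\eta(L)]<\infty$, with $\eta$ non-decreasing, they always do so if and only if $\int^\infty \log\eta(r)/(r\log^2 r)\,dr=\infty$. Thus a moment of any positive order is enough, while logarithmic moments are not. Two-dimensional marginals determine the law of such paths without any moment condition.
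\end{abstract}

\tableofcontents

\section{Introduction}

We study global approximation by sums $\sum_n g_n(h_n(x))$, where the $g_n$ are functions of one real variable and the features $h_n$ come from a prescribed family that is not a vector space. Two such families appear in the work \cite{CST} of Christa Cuchiero, Philipp Schmocker and Josef Teichmann. The first are the \emph{additive families}, which form the hidden layer of a functional input neural network (FNN). The second consists of the individual coordinates of the signature of a path.

The dual problem, to recover a measure from some of its one-dimensional images, goes back to Harald Cram\'er and Herman Wold \cite{CW}. Alfr\'ed R\'enyi \cite{Renyi} and Walter Gilbert \cite{Gilbert} studied what happens if only some linear projections are known. Under Carleman's condition an open set of directions is more than enough (see \cite{BMR,CFR}), and Marcel de Jeu \cite{deJeu} proved corresponding density theorems for quasi-analytic weights. Measures supported in a cone are treated in \cite{BL}, and approximation by ridge functions on compact sets in \cite{LP}.

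Our first goal is to find the exact range of validity of the global universal approximation theorem (UAT) in \cite[Theorem~4.13]{CST}. That theorem is stated for every admissible weight $\psi_1$ on the hidden layer and every compatible additive family $\cH$. Its proof treats the span of $\cos(h)$ and $\sin(h)$, $h\in\cH$, as an algebra. This needs differences of elements of $\cH$, while only sums are available. We show that the statement itself fails, and that it becomes true precisely if $\psi_1$ admits no multiplier in the sense of Definition~\ref{def:mult} (Theorem~\ref{thm:uat}). The condition
\begin{equation}\label{eq:logint}
\int_\R \frac{\log\psi_1(z)}{1+z^2}\,dz=\infty
\end{equation}
is always sufficient. It is also necessary if $\psi_1$ is monotone on each half-line or $\log\psi_1$ is Lipschitz. In contrast to quasi-analyticity, \eqref{eq:logint} involves no regularity, and fast growth on one half-line is enough.

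Our second goal concerns the law of a random path. The known ways to characterize it through the signature are the expected signature under conditions of exponential or Carleman type (see \cite{CL,CST,HP}), the expectation of a normalized signature (see \cite{CO}), and unitary developments (see \cite{CL}). The last item of \cite[Remark~5.5]{CST} proposes a simpler one: the characteristic functions of the \emph{single} coordinates should determine the law without exponential moments. The argument given there would apply to every weight, but again it uses a span that is not an algebra. We prove (Theorem~\ref{thm:sig}) that for absolutely continuous paths in $\R^d$, $d\geq2$, whose length $L$ satisfies $\E[\eta(L)]<\infty$, the assertion is true if and only if
\begin{equation}\label{eq:L}
\int_e^\infty \frac{\log\eta(r)}{r\log^2 r}\,dr=\infty. \tag{L}
\end{equation}
Under \eqref{eq:L} the law is even determined among all continuous processes. The condition holds for $\eta(r)=1+r^\varepsilon$, so that the expected signature need not exist. For large $r$ one may also take $\log\eta(r)=\log r/\log\log r$, but not $\log\eta(r)=\log r/(\log\log r)^2$. Moreover, pairs of coordinates determine the law of an absolutely continuous path without any integrability, and $2d$ coordinates do so for every continuous path (Proposition~\ref{prop:2d}).

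The weighted framework of \cite{CST}, which builds on \cite{Nachbin,DT}, has since been extended to differentiable maps in \cite{ST} and to discrete-time signatures in \cite{CP}. Sharp weights for \emph{linear} functions of the signature are discussed in \cite[Theorem~19.5]{Zhao}. We are not aware of earlier work on the two questions above.

Both results rest on one observation (Lemma~\ref{lem:diag}). If the Fourier transform of a measure vanishes on the positive and the negative orthant, then it has compact support on every line parallel to the diagonal. Hence the measure dominates a band-limited function, and the classical theory of the logarithmic integral applies. For signatures we show in addition that long words recover all monomials in the velocities of the path. Taking logarithms turns monomials into sums and \eqref{eq:logint} into \eqref{eq:L}.

\subsection{Motivational examples}\label{sec:ex}

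We give two explicit counterexamples. They use the classical device of placing the Fourier transform of a measure away from the observed directions (see \cite{Gilbert,BMR}). Let $\phi$ be a probability density on $\R$ whose Fourier transform vanishes outside $(-1,1)$, and set
\begin{equation}\label{eq:nu}
\nu_\phi(dx):=\cos(x_1-x_2)\,\phi(x_1)\phi(x_2)\,dx,\qquad x\in\R^2.
\end{equation}
Then $2\widehat{\nu_\phi}(\xi)=\widehat\phi(\xi_1-1)\widehat\phi(\xi_2+1)+\widehat\phi(\xi_1+1)\widehat\phi(\xi_2-1)$, which is zero whenever $\xi_1\xi_2\geq0$. Therefore
\begin{equation}\label{eq:invisible}
\text{the image of $\nu_\phi$ under $x\mapsto a^\top x$ is zero for every $a\in[0,\infty)^2$,}
\end{equation}
although $\int\cos(x_1-x_2)\,\nu_\phi(dx)=1/2$.

For the first example, let $\psi(x)=1+\|x\|^2$ on $\R^2$, let $\psi_1(z)=1+z^2$, and let $\rho$ be a continuous sigmoidal function or the ReLU function. Consider the additive family
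\begin{equation}\label{eq:Hplus}
\cH_+:=\{x\mapsto a^\top x+b:\ a\in\N_0^2,\ b\in\R\}
\end{equation}
of \cite[Example~4.2]{CST}. All hypotheses of \cite[Theorem~4.13]{CST} are satisfied. Choose $\phi(u)=\frac{3}{8\pi}\big(\frac{\sin(u/4)}{u/4}\big)^4$. Its second moment is $12$, so $\int\psi\,d|\nu_\phi|\leq25$. By \eqref{eq:invisible}, every network $\varphi=\sum_{n=1}^N y_n\rho\circ h_n$ with $h_n\in\cH_+$ has $\int\varphi\,d\nu_\phi=0$. Whatever the number of neurons, it follows that
\begin{equation*}
\sup_{x\in\R^2}\frac{|\cos(x_1-x_2)-\varphi(x)|}{1+\|x\|^2}\geq\frac1{50}.
\end{equation*}

For the second example, let $U^+$ and $U^-$ be random vectors with the densities
\begin{equation}\label{eq:U}
\big(1\pm\cos(u_1-u_2)\big)\phi(u_1)\phi(u_2).
\end{equation}
Let $W$ be an independent planar Brownian motion and put $Z^\pm:=(e^{U_1^\pm}W^1,e^{U_2^\pm}W^2)$. Each coordinate of the time-extended Stratonovich signature of $Z^\pm$ equals the same coordinate for $W$ times $\exp(n^\top U^\pm)$, for some $n\in\N_0^2$. By \eqref{eq:invisible}, its law does not depend on the sign. Yet $Z^+$ and $Z^-$ have different laws, since their quadratic variations reveal $U^\pm$.

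\medskip
Section~\ref{sec:weights} collects the facts on weighted spaces that we need and introduces multipliers. Section~\ref{sec:SW} contains the density theorem for sums and its counterpart for monomials. These are applied to FNNs in Section~\ref{sec:FNN} and to signatures in Section~\ref{sec:sig}. Two limit formulas for signature coordinates are proved in Appendix~\ref{app}.

\subsection{Notation}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\ii=\sqrt{-1}$, with the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$. The bounded continuous real functions on a space $X$ form the algebra $C_b^0(X)$. The image of a measure $\mu$ under a map $h$ is $h_*\mu$, and $|\mu|$ is its total variation measure. We put $\Gamma_m:=[0,\infty)^m\cup(-\infty,0]^m$.

The Fourier transform of a finite complex measure on $\R^m$ is $\widehat\nu(\xi)=\int e^{-\ii\xi^\top x}\nu(dx)$, and the support of $\widehat\nu$ is called the \emph{spectrum}. A function $f:\R\to\mathbb{C}$ is \emph{band-limited} if it is continuous, integrable, and has compact spectrum. Such a function vanishes at infinity. For a Borel function $w:\R\to[0,\infty]$, the \emph{logarithmic integral} is
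\begin{equation*}
J(w):=\int_\R\frac{\log^+w(z)}{1+z^2}\,dz\in[0,\infty].
\end{equation*}
Its finiteness is not affected by invertible affine changes of the variable.

\section{Weighted spaces and multipliers}\label{sec:weights}

\subsection{Weighted function spaces}

A \emph{weighted space} $(X,\psi)$ is a completely regular Hausdorff space together with an \emph{admissible weight}, that is, a function $\psi:X\to(0,\infty)$ whose sublevel sets $K_R=\{\psi\leq R\}$ are compact. Such a weight is lower semicontinuous and bounded away from zero. For a Banach space $Y$, the space $\B_\psi(X;Y)$ is the closure of the bounded continuous maps in the norm $\sup_x\|f(x)\|_Y/\psi(x)$, and $\B_\psi(X):=\B_\psi(X;\R)$. We use the following known facts.

\begin{itemize}
\item[(F1)] A function $f:X\to\R$ lies in $\B_\psi(X)$ if and only if it is continuous on every $K_R$ and $\sup_{X\setminus K_R}|f|/\psi\to0$ as $R\to\infty$ (see \cite[Theorem~2.7]{DT}, \cite[Lemma~2.7]{CST}).
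\item[(F2)] The dual of $\B_\psi(X)$ is the space $\mathcal M_\psi(X)$ of signed Radon measures with $\int\psi\,d|\mu|<\infty$ (see \cite[Theorem~2.4]{DT}).
\item[(F3)] A point separating subalgebra of $\B_\psi(X)$ that consists of bounded functions and contains the constants is dense. If $\mathcal L$ is a dense subspace of $Y$, then $\linspan\{gy:g\in C_b^0(X),\,y\in\mathcal L\}$ is dense in $\B_\psi(X;Y)$ (these are the bounded cases of \cite[Theorems~3.9 and~3.13]{CST}).
\end{itemize}

\subsection{Weights admitting a multiplier}

We first recall how fast a band-limited function can decay.

\begin{theorem}[Paley-Wiener, Beurling-Malliavin; see {\cite[Chapters~III and~IV]{Koosis} and \cite{BM}}]\label{thm:classical}
\leavevmode
\begin{enumerate}
\item If $f\neq0$ is band-limited, then $J(1/|f|)<\infty$.
\item Let $w:\R\to[1,\infty)$ satisfy $J(w)<\infty$. Assume that $w$ is even and non-decreasing on $[0,\infty)$, or that $\log w$ is Lipschitz. Then for every $\sigma>0$ there is an entire function $g\neq0$ of exponential type at most $\sigma$ such that $gw$ is bounded on $\R$.
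\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:classical}
\leavevmode
\begin{enumerate}
\item If $w:\R\to[0,\infty]$ is Borel and $\int|f|w<\infty$ for a band-limited $f\neq0$, then $J(w)<\infty$.
\item If $w$ is as in Theorem~\ref{thm:classical}~(ii) and $\sigma>0$, then there is a band-limited probability density $\phi$ with spectrum in $[-\sigma,\sigma]$ and $\int\phi w<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use $\log^+w\leq|f|w+\log^+(1/|f|)$. For (ii), apply the theorem to $(1+z^2)w(z)$ and $\sigma/2$, and normalize $|g|^2$.
\end{proof}

The hidden layer of a network sees the weight $\psi_1$ through all maps $z\mapsto az+b$ with $a\in\N$. We adapt the usual notion of a multiplier accordingly.

\begin{definition}\label{def:mult}
An admissible weight $\psi_1$ on $\R$ \emph{admits a multiplier} if there are a band-limited $f\neq0$ and a lower semicontinuous $w:\R\to(0,\infty]$ such that
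\begin{equation}\label{eq:mult}
\int_\R|f|w<\infty\qquad\text{and}\qquad\sup_{z\in\R}\frac{\psi_1(az+b)}{w(z)}<\infty\quad\text{for all }a\in\N,\ b\in\R.
\end{equation}
We call $\psi_1$ \emph{regular} if it is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$, or if $\log\psi_1$ is Lipschitz.
\end{definition}

Countably many decay requirements can be met at once by a standard infinite product.

\begin{lemma}\label{lem:product}
Let $\chi$ be a Schwartz function on $\R^m$ with $\chi(0)=1$ and spectrum in the closed unit ball. For $k\in\N$, let $f_k$ be band-limited with spectrum in $[-\sigma_k,\sigma_k]$ and $|f_k|\leq1=f_k(0)$, and let $b_k\in\R^m$ satisfy $\sum_k\sigma_k\|b_k\|\leq1$. Then
\[
F(x):=\chi(x)\prod_{k=1}^\infty f_k(b_k^\top x)
\]
is continuous and integrable, has spectrum in the closed ball of radius $2$, and satisfies $F(0)=1$ and $|F(x)|\leq|\chi(x)||f_k(b_k^\top x)|$ for every $k$.
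\end{lemma}
\begin{proof}
Bernstein's inequality gives $|f_k(b_k^\top x)-1|\leq\sigma_k\|b_k\|\|x\|$, so the product converges locally uniformly. By Fourier inversion, multiplication by the $k$-th factor enlarges the radius of the spectrum by at most $\sigma_k\|b_k\|$. The partial products are dominated by $|\chi|$ and hence converge in $L^1$.
\end{proof}

\begin{proposition}\label{prop:mult}
If $\psi_1$ admits a multiplier, then $J(\psi_1)<\infty$. For regular $\psi_1$ the converse holds as well.
\end{proposition}
\begin{proof}
The first assertion is Corollary~\ref{cor:classical}~(i). For the converse we may assume $\psi_1\geq1$. Put $v(z):=\psi_1(2z)\psi_1(-2z)$ in the monotone case and $v:=\psi_1$ in the Lipschitz case. In both cases $v$ is lower semicontinuous, $J(v)<\infty$, and $\sup_z\psi_1(z+b)/v(z)<\infty$ for every $b\in\R$.

For $a\in\N$, Corollary~\ref{cor:classical}~(ii) yields a density $\phi_a$ with spectrum in $[-2^{-a},2^{-a}]$ and $\int\phi_a(z)v(az)\,dz<\infty$. Let $z_a$ be a maximum point of $\phi_a$, and set $f_a:=\phi_a(\cdot+z_a)/\phi_a(z_a)$. Lemma~\ref{lem:product} with $m=1$ and $b_a=1$ gives a band-limited $F\neq0$ with $\int|F(z)|v(a(z+z_a))\,dz<\infty$ for every $a$. Then \eqref{eq:mult} holds for $F$ and $w(z):=\sum_ac_av(a(z+z_a))$, provided that the constants $c_a>0$ are small enough.
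\end{proof}

\section{Weighted Stone-Weierstrass theorems for semigroups}\label{sec:SW}

In this section, we consider families of functions that are closed under a single operation, first addition and then multiplication. Both cases are reduced to the following lemma.

\begin{lemma}\label{lem:diag}
Let $\nu\neq0$ be a finite complex measure on $\R^m$ with $\widehat\nu=0$ on $\Gamma_m$. Then there is a band-limited $f\neq0$ such that for every Borel function $w:\R\to[0,\infty]$
\[
\int_\R|f(z)|w(z)\,dz\leq\int_{\R^m}w(x_1+\dots+x_m)\,|\nu|(dx).
\]
\end{lemma}
\begin{proof}
Choose $\xi\in\R^m$ with $\widehat\nu(\xi)\neq0$. Let $s(x):=x_1+\dots+x_m$ and $\kappa:=s_*(e^{-\ii\xi^\top x}\nu)$. Then $|\kappa|\leq s_*|\nu|$ and $\widehat\kappa(t)=\widehat\nu(\xi_1+t,\ldots,\xi_m+t)$. This is non-zero at $t=0$ and vanishes for $|t|\geq\max_j|\xi_j|$. By Fourier inversion, $\kappa$ has a continuous density $f$, which has the required properties.
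\end{proof}

\subsection{Additive formulation}

For a non-empty set $\cH\subseteq\B_\psi(X)$ we put
\[
\cR(\cH):=\linspan\{g\circ h:\ g\in C_b^0(\R),\ h\in\cH\},
\]
which is a subspace of $\B_\psi(X)$ by (F1). A measure $\mu\in\mathcal M_\psi(X)$ annihilates $\cR(\cH)$ if and only if $h_*\mu=0$ for all $h\in\cH$. For $h\in\B_\psi(X)$ we define the \emph{induced weight}
\[
\psi_h(z):=\inf\{\psi(x):h(x)=z\}\in(0,\infty],\qquad z\in\R.
\]
By compactness, a finite infimum is attained. Thus $\{\psi_h\leq R\}=h(K_R)$ is compact and $\psi_h$ is lower semicontinuous.

\begin{theorem}[Stone-Weierstrass for sums]\label{thm:SW}
Let $\emptyset\neq\cH\subseteq\B_\psi(X)$ be point separating and closed under addition.
\begin{enumerate}
\item If $\cH=-\cH$, then $\cR(\cH)$ is dense in $\B_\psi(X)$.
\item If $\cR(\cH)$ is not dense, then $\int|f|\psi_h<\infty$ for some $h\in\cH$ and some band-limited $f\neq0$. In particular, $\cR(\cH)$ is dense if $J(\psi_h)=\infty$ for all $h\in\cH$.
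\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\cR(\cH)$ is not dense. By (F2) there is $0\neq\mu\in\mathcal M_\psi(X)$ with $h_*\mu=0$ for all $h\in\cH$. The functions $g(h_1,\ldots,h_m)$, with $m\in\N$, $g\in C_b^0(\R^m)$ and $h_j\in\cH$, form a dense subalgebra of $\B_\psi(X)$ by (F1) and (F3). Hence $\nu:=(h_1,\ldots,h_m)_*\mu\neq0$ for suitable $h_1,\ldots,h_m\in\cH$.

If $n\in\mathbb Z^m$ and $\sum_jn_jh_j\in\cH$, then $\widehat\nu(tn)=0$ for all $t\in\R$. When $\cH=-\cH$, this applies to every $n\in\mathbb Z^m$, and continuity gives the contradiction $\widehat\nu=0$. This proves (i). In general it applies to every $n\in\N^m$, so $\widehat\nu=0$ on $\Gamma_m$. For $h:=h_1+\dots+h_m\in\cH$, Lemma~\ref{lem:diag} gives a band-limited $f\neq0$ with
\[
\int_\R|f|\psi_h\leq\int_X\psi_h(h(x))\,|\mu|(dx)\leq\int_X\psi\,d|\mu|<\infty.
\]
The last assertion follows from Corollary~\ref{cor:classical}~(i).
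\end{proof}

\subsection{Multiplicative formulation}

We state the multiplicative version in the dual form in which it will be used. For $y\in\R^m$ and $n\in\N_0^m$, let $y^n:=y_1^{n_1}\cdots y_m^{n_m}$.

\begin{theorem}[Cram\'er-Wold for monomials]\label{thm:monomial}
Let $V$ and $\widetilde V$ be random vectors in $\R^m$. They have the same law under each of the following conditions.
\begin{enumerate}
\item $V^n$ and $\widetilde V^n$ have the same law for every $n\in\N_0^m$, and $\E[\eta(|V_j|)]<\infty$ for all $j$, where $\eta:[0,\infty)\to[1,\infty)$ is non-decreasing and satisfies \eqref{eq:L}.
\item $(V^n,V^{n'})$ and $(\widetilde V^n,\widetilde V^{n'})$ have the same law for all $n,n'\in\N_0^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu$ be the difference of the two laws. For a non-empty set $A\subseteq\{1,\ldots,m\}$, let $\nu_A$ be the restriction to $(\R\setminus\{0\})^A$ of the marginal of $\nu$ on $\R^A$. For $\epsilon\in\{0,1\}^A$, let $\nu_{A,\epsilon}$ be the image of $\prod_{j\in A}\sgn(y_j)^{\epsilon_j}\,\nu_A(dy)$ under $y\mapsto(\log|y_j|)_{j\in A}$. We claim that $\nu_{A,\epsilon}=0$.

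Assume (i), and let $n\in\N^A$ satisfy $n\equiv\epsilon$ modulo $2$. We integrate against $\nu$ the function that equals $\sgn(y^n)|y^n|^{-\ii t}$ if $y^n\neq0$ and zero otherwise. This gives $\widehat{\nu_{A,\epsilon}}(tn)=0$ for all $t\in\R$. These points $tn$ are dense in $\Gamma_{|A|}$, so $\widehat{\nu_{A,\epsilon}}$ vanishes there. The function $w(z):=\eta(e^{z/|A|})$ satisfies
\[
w\Big(\sum_{j\in A}\log|y_j|\Big)\leq\max_{j\in A}\eta(|y_j|),
\]
and the right-hand side is $|\nu|$-integrable because $\widetilde V_j$ has the law of $V_j$. If $\nu_{A,\epsilon}\neq0$, then Lemma~\ref{lem:diag} and Corollary~\ref{cor:classical}~(i) imply $J(w)<\infty$. After the substitution $r=e^{z/|A|}$, this contradicts \eqref{eq:L}.

Under (ii), we argue in the same way with $y^n/y^{n'}$, where $n,n'\in\N^A$ and $n-n'\equiv\epsilon$. The points $t(n-n')$ are dense in $\R^A$, so the claim holds again.

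The products of signs span all functions of the signs. Therefore $\nu_A=0$ for every $A\neq\emptyset$. Given bounded Borel functions $g_1,\ldots,g_m$ on $\R$, write $g_j=g_j(0)+(g_j-g_j(0))$ and expand $\prod_jg_j(y_j)$. The constant term integrates to zero since $\nu(\R^m)=0$, and the integral of every other term is an integral against some $\nu_A$. Hence $\nu=0$.
\end{proof}

\section{Universal approximation with additive families}\label{sec:FNN}

\subsection{Functional input neural networks}

We recall the terminology of \cite[Section~4]{CST}. An \emph{additive family} is a set $\cH\subseteq\B_\psi(X)$ that is closed under addition, separates points, and contains the constants. Given an admissible weight $\psi_1$ on $\R$, a continuous function $\rho:\R\to\R$ is \emph{$\psi_1$-activating} if the functions $\rho(a\,\cdot+b)$, with $a\in\N_0$ and $b\in\R$, span a dense subspace of $\B_{\psi_1}(\R)$. A \emph{sigmoidal} function, that is, a continuous function with limits $0$ at $-\infty$ and $1$ at $+\infty$, is $\psi_1$-activating for every $\psi_1$ by \cite[Proposition~4.4]{CST}. For a subspace $\mathcal L\subseteq Y$, the FNNs are the elements of
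\[
\NN^{\cH,\rho,\mathcal L}:=\linspan\{x\mapsto\rho(h(x))\,y:\ h\in\cH,\ y\in\mathcal L\}.
\]
We call $\cH$ \emph{$\psi_1$-compatible} if $\sup_x\psi_1(h(x))/\psi(x)<\infty$ for every $h\in\cH$.

\begin{lemma}\label{lem:closure}
Let $\cH$ be a $\psi_1$-compatible additive family and let $\rho$ be $\psi_1$-activating. Then $\NN^{\cH,\rho,\R}$ and $\cR(\cH)$ have the same closure in $\B_\psi(X)$. If they are dense, then $\NN^{\cH,\rho,\mathcal L}$ is dense in $\B_\psi(X;Y)$ for every dense subspace $\mathcal L\subseteq Y$.
\end{lemma}
\begin{proof}
Fix $h\in\cH$. By compatibility, $g\mapsto g\circ h$ is bounded for the weighted norms. It maps $C_b^0(\R)$, and hence $\B_{\psi_1}(\R)$, into $\B_\psi(X)$. Both $C_b^0(\R)$ and the span of the functions $\rho(a\,\cdot+b)$ are dense in $\B_{\psi_1}(\R)$, so their images have the same closure. Since $ah+b\in\cH$ for $a\in\N_0$ and $b\in\R$, the first assertion follows. The second is a consequence of (F3).
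\end{proof}

\subsection{The exact range of the global universal approximation theorem}

Statement (a) below is the assertion of \cite[Theorem~4.13]{CST}.

\begin{theorem}[Sharp universal approximation on $\B_\psi(X;Y)$]\label{thm:uat}
Let $\psi_1$ be an admissible weight on $\R$ and let $\rho$ be $\psi_1$-activating. The following are equivalent.
\begin{itemize}
\item[(a)] For every weighted space $(X,\psi)$, every $\psi_1$-compatible additive family $\cH$, and every dense subspace $\mathcal L$ of a Banach space $Y$, the set $\NN^{\cH,\rho,\mathcal L}$ is dense in $\B_\psi(X;Y)$.
\item[(b)] The weight $\psi_1$ admits no multiplier.
\end{itemize}
If (b) fails, then (a) fails for a subset $X\subseteq\R^2$, the family $\cH_+$ of \eqref{eq:Hplus}, and $Y=\R$.
\end{theorem}
\begin{proof}
First, suppose that (a) fails for some $(X,\psi)$ and $\cH$. By Lemma~\ref{lem:closure} and Theorem~\ref{thm:SW}, there are $h\in\cH$ and a band-limited $f\neq0$ with $\int|f|\psi_h<\infty$. For $a\in\N$ and $b\in\R$, compatibility gives a constant $C$ with $\psi_1(ah(x)+b)\leq C\psi(x)$ on $X$. Taking the infimum over $\{h=z\}$, we obtain $\psi_1(az+b)\leq C\psi_h(z)$. Thus \eqref{eq:mult} holds with $w=\psi_h$, and (b) fails.

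Conversely, let $f$ and $w$ satisfy \eqref{eq:mult}, where the spectrum of $f$ lies in $[-\sigma,\sigma]$. After translating both functions and multiplying $f$ by a constant, we have $|f|\leq1=f(0)$. Enumerate $\N_0^2\setminus\{0\}$ as $(a_k)_{k\in\N}$, and choose $n_k\in\N$ so large that $b_k:=a_k/n_k$ satisfies $\sigma\|b_k\|\leq2^{-k}$. Let $F$ be the function from Lemma~\ref{lem:product} with $m=2$ and $f_k=f$. The integrals of $|\chi|$ over the lines in $\R^2$ are uniformly bounded, so
\[
\int_{\R^2}|F(x)|\,w(b_k^\top x)\,dx\leq\int_{\R^2}|\chi(x)|\,(|f|w)(b_k^\top x)\,dx<\infty.
\]
Hence we can choose $c_k>0$ such that
\[
\psi(x):=1+\|x\|^2+\sum_{k=1}^\infty c_k\,w(b_k^\top x)\qquad\text{satisfies}\qquad\int_{\R^2}|F|\psi<\infty.
\]
The function $\psi$ is lower semicontinuous and coercive. It is therefore an admissible weight on $X:=\{\psi<\infty\}$, and $F=0$ almost everywhere outside $X$. By (F1), $\cH_+$ is an additive family on $X$. It is $\psi_1$-compatible because
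\[
\psi_1(a_k^\top x+b)=\psi_1(n_k\,b_k^\top x+b)\leq C_{k,b}\,w(b_k^\top x)\leq C_{k,b}\,c_k^{-1}\psi(x).
\]
Finally, consider the complex measure $\mu(dx):=e^{3\ii(x_1-x_2)}F(x)\,dx\neq0$. Its spectrum lies in the ball of radius $2$ around $(3,-3)$, which does not meet $\Gamma_2$. Thus $h_*\mu=0$ for all $h\in\cH_+$. The real or the imaginary part of $\mu$ is a non-zero element of $\mathcal M_\psi(X)$ that annihilates $\cR(\cH_+)$. By Lemma~\ref{lem:closure}, (a) fails.
\end{proof}

Together with Proposition~\ref{prop:mult}, this gives an explicit criterion.

\begin{corollary}
Statement (a) holds if $J(\psi_1)=\infty$. For regular $\psi_1$ it holds only in this case. In particular, for $\psi_1(z)=\exp(\beta|z|^\gamma)$ with $\beta,\gamma>0$, it holds if and only if $\gamma\geq1$.
\end{corollary}

\begin{remark}
The obstruction can be avoided in two ways.
\begin{enumerate}
\item If $\cH=-\cH$, then the conclusion of (a) holds for every $\psi_1$, by Theorem~\ref{thm:SW}~(i). The proof in \cite{CST} is valid in this case. In particular, the applications in \cite{CST} in which $\cH$ is a vector space, such as the non-anticipative functionals, are not affected.
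\item A second hidden layer restores universality for every weight. Indeed, let $\rho$ be sigmoidal and let $\cH$ be any additive family. Then $\mathcal G:=\NN^{\cH,\rho,\R}$ is an additive family with $\mathcal G=-\mathcal G$. It consists of bounded functions and is thus compatible with $1+z^2$. Hence $\NN^{\mathcal G,\rho,\R}$ is dense. In the first example of Section~\ref{sec:ex}, two hidden layers therefore approximate a function that one layer of arbitrary width cannot.
\end{enumerate}
\end{remark}

\subsection{Linear additive families}

For linear hidden layer maps and radial weights, we can decide universality for each individual family. Let $X$ be the dual of a Banach space $E$, with the weak-$*$-topology. Let $\psi(x)=\eta(\|x\|_X)$, where $\eta:[0,\infty)\to[1,\infty)$ is continuous and non-decreasing with $r/\eta(r)\to0$ as $r\to\infty$. Let $S\subseteq E$ contain $0$, be closed under addition, and separate the points of $X$. We put
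\[
\cH_S:=\{\langle\cdot,e\rangle+b:\ e\in S,\ b\in\R\},\qquad S^+:=\{x\in X:\ \langle x,e\rangle\geq0\text{ for all }e\in S\}.
\]

\begin{theorem}\label{thm:linear}
Let $\rho$ be sigmoidal. Then $\NN^{\cH_S,\rho,\R}$ fails to be dense in $\B_\psi(X)$ if and only if $\int_1^\infty r^{-2}\log\eta(r)\,dr<\infty$ and $S^+$ contains two linearly independent vectors.
\end{theorem}
\begin{proof}
The set $\cH_S$ is an additive family that is compatible with $1+|z|$. By Lemma~\ref{lem:closure} we may replace the networks by $\cR(\cH_S)$.

Suppose that the integral diverges, and let $h=\langle\cdot,e\rangle+b$. If $e\neq0$, then $\psi_h(z)\geq\eta(|z-b|/\|e\|_E)$. If $e=0$, then $\psi_h=\infty$ outside one point. Thus $J(\psi_h)=\infty$, and Theorem~\ref{thm:SW}~(ii) gives density.

Next, suppose that $S^+$ contains no two independent vectors. As $S$ separates points, $S^+$ contains no line, so it is $\{0\}$ or a ray. The norm closure of $\{qe:q\in\mathbb Q,\,q>0,\,e\in S\}$ is a convex cone, and by the bipolar theorem it is $E$ or a closed half-space. Hence the real multiples of elements of $S$ are dense in $E$. If $\mu$ annihilates $\cR(\cH_S)$, dominated convergence gives $\int e^{\ii\langle x,e\rangle}\mu(dx)=0$ for all $e\in E$. Then $\mu$ annihilates $\cR(\cH_E)$, and $\mu=0$ by Theorem~\ref{thm:SW}~(i).

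Finally, let the integral converge and let $x_1,x_2\in S^+$ be independent unit vectors. Choose $\phi$ by Corollary~\ref{cor:classical}~(ii) for $w(u)=\eta(2|u|)$ and $\sigma=1$. Let $\mu\neq0$ be the image of $\nu_\phi$ under the injection $u\mapsto u_1x_1+u_2x_2$. Since $\psi(u_1x_1+u_2x_2)\leq w(u_1)+w(u_2)$, we have $\mu\in\mathcal M_\psi(X)$. By \eqref{eq:invisible}, $\mu$ annihilates $\cR(\cH_S)$.
\end{proof}

This applies, for instance, to the networks $\sum_ny_n\rho(\E[xz_n]+b_n)$ on $L^\infty$ that are used for risk measures in \cite[Section~1.1]{CST}. If the probability space is non-trivial and the $z_n$ are required to be non-negative, then these networks are universal exactly when the integral diverges.

\section{Laws determined by single coordinates of the signature}\label{sec:sig}

The coordinates of the signature are closed neither under addition nor under multiplication. Nevertheless, their limits contain a multiplicative semigroup, to which we shall apply Theorem~\ref{thm:monomial}.

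\subsection{Concepts and notation related to the signature}

All paths $x:[0,1]\to\R^d$ are continuous and start at $0$. We write $x_{s,t}=x(t)-x(s)$, denote the length (total variation) by $\len(x)\in[0,\infty]$, and adjoin the time coordinate $x^0(t):=t$. Let $\Delta_n:=\{0<t_1<\dots<t_n<1\}$, with $t_0:=0$ and $t_{n+1}:=1$. If $\len(x)<\infty$, the signature coordinate of a word $I=i_1\cdots i_n$ with letters in $\{0,\ldots,d\}$ and $|I|:=n$ is
\[
S_I(x):=\int_{\Delta_n}dx^{i_1}(t_1)\cdots dx^{i_n}(t_n),\qquad S_\varnothing:=1.
\]
In the notation of \cite{CST} this is $\langle e_I,\widehat{\mathbb X}_T\rangle$ with $T=1$. By the shuffle identity, $S_IS_{I'}$ is a sum of coordinates whose words use the letters of $I$ and $I'$.

We call a word \emph{elementary} if no two different non-zero letters are adjacent in it. Writing $i^m$ for $m$ repetitions of the letter $i$, such a word has the form $I=i_0^{m_0}\,0\,i_1^{m_1}\,0\cdots0\,i_n^{m_n}$ with $i_j\neq0$ and $m_j\in\N_0$. Fubini's theorem gives
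\begin{equation}\label{eq:elementary}
S_I(x)=\int_{\Delta_n}\prod_{j=0}^n\frac{\big(x^{i_j}_{t_j,t_{j+1}}\big)^{m_j}}{m_j!}\,dt_1\cdots dt_n.
\end{equation}
The right-hand side is continuous for the uniform norm, and we use it to define $S_I(x)$ for every continuous path. By approximation, it agrees with the signature coordinate of any weakly geometric lift of $x$ to which time is adjoined by Young integration (see \cite[Chapters~8 and~9]{FV}). Our uniqueness results use only elementary words.

A time $t\in(0,1)$ is a \emph{Lebesgue point} of a path $x$ of finite length if there is $\dot x(t)\in\R^d$ such that the length of $s\mapsto x(s)-s\dot x(t)$ on $[t-h,t+h]$ is $o(h)$ as $h\to0$. At all other times we put $\dot x(t):=0$. By the Lebesgue differentiation theorem, almost every $t$ is a Lebesgue point and $\int_0^\cdot\dot x(t)\,dt$ is the absolutely continuous part of $x$.

The next two lemmas are proved in Appendix~\ref{app}. The idea of reading the length and the velocities from high levels of the signature, by concentration on the simplex, is known from \cite{HL,LX,ChL}. Here it matters that each approximant depends on only \emph{one} coordinate, whose word does not depend on the path.

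\begin{lemma}\label{lem:length}
Let $x$ be a continuous path, let $i\in\{1,\ldots,d\}$, and let $I_{m,n}$ consist of $n$ repetitions of $i^m0$. Then, in $[0,\infty]$,
\[
\len(x^i)=\lim_{n\to\infty}\ \lim_{m\to\infty,\ m\text{ even}}n\,\big((m!)^nS_{I_{m,n}}(x)\big)^{\frac1{mn}}.
\]
\end{lemma}

\begin{lemma}\label{lem:velocity}
Let $(t_1,\ldots,t_m)\in\Delta_m$ and $i_1,\ldots,i_m\in\{1,\ldots,d\}$. For $K\in\N$, put $k_j:=\lfloor K(t_{j+1}-t_j)\rfloor$ and $I_K:=0^{k_0}\,i_1\,0^{k_1}\cdots i_m\,0^{k_m}$. If $x$ has finite length and $t_1,\ldots,t_m$ are Lebesgue points of $x$, then
\[
\lim_{K\to\infty}|I_K|!\,S_{I_K}(x)=\prod_{j=1}^m\dot x^{i_j}(t_j).
\]
\end{lemma}

\subsection{The sharp moment condition}

\begin{theorem}[Cram\'er-Wold for the signature]\label{thm:sig}
Let $\eta:[0,\infty)\to[1,\infty)$ be non-decreasing. Let $Z$ be a random absolutely continuous path and $\widetilde Z$ a random continuous path in $\R^d$.
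\begin{enumerate}
\item Assume \eqref{eq:L} and $\E[\eta(\len(Z))]<\infty$. If $S_I(Z)$ and $S_I(\widetilde Z)$ have the same law for every elementary word $I$, then $Z$ and $\widetilde Z$ have the same law.
\item If $(S_I(Z),S_{I'}(Z))$ and $(S_I(\widetilde Z),S_{I'}(\widetilde Z))$ have the same law for all elementary words $I,I'$, then $Z$ and $\widetilde Z$ have the same law.
\item If \eqref{eq:L} fails and $d\geq2$, then there are random straight lines $Z^+,Z^-$ with different laws and $\E[\eta(1+\len(Z^\pm))]<\infty$, such that $S_I(Z^+)$ and $S_I(Z^-)$ have the same law for every word $I$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (i). We realize $Z$ and $\widetilde Z$ on the product of two copies of the path space. Then the space $L^0$ of $\R^{2d}$-valued random vectors, with convergence in probability, is separable and metrizable.

\emph{Step 1: finite length.} Equality in law is preserved under pointwise limits. By Lemma~\ref{lem:length}, $\len(\widetilde Z^i)$ therefore has the law of $\len(Z^i)$ for every $i$. In particular, $\widetilde Z$ has finite length almost surely, and $\E[\eta(\len(\widetilde Z^i))]<\infty$.

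\emph{Step 2: integrability of the velocities.} Put $\eta_*(r):=\min(\eta(\sqrt r),1+\sqrt r)$. We claim that $\eta_*$ also satisfies \eqref{eq:L}. With $\omega(s):=\log\eta(e^s)$, condition \eqref{eq:L} reads $\int_1^\infty\omega(s)s^{-2}ds=\infty$, and we have $\log\eta_*(e^{2s})\geq\omega_*(s):=\min(\omega(s),s)$. If $\int_1^\infty\omega_*(s)s^{-2}ds$ were finite, monotonicity would give
\[
\frac{\omega_*(s)}{s}\leq\int_s^\infty\frac{\omega_*(u)}{u^2}\,du\longrightarrow0.
\]
Then $\omega_*=\omega$ for large $s$, a contradiction. This proves the claim.

Let $y$ be a real path of length $L\in(0,\infty)$. If $|\dot y(t)|\leq L^2$, then $\eta_*(|\dot y(t)|)\leq\eta(L)$. Otherwise $\eta_*(|\dot y(t)|)\leq1+|\dot y(t)|/L$. Hence
\[
\int_0^1\eta_*(|\dot y(t)|)\,dt\leq\eta(L)+2,
\]
and this is also true for $L=0$. By Fubini's theorem there is a Borel set $G\subseteq(0,1)$ of full measure such that each $t\in G$ is almost surely a Lebesgue point of both $Z$ and $\widetilde Z$, and $\E[\eta_*(|\dot Z^i(t)|)]<\infty$ for all $i$. We write $v(t)$ and $\widetilde v(t)$ for the velocities of $Z$ and $\widetilde Z$.

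\emph{Step 3: monomials in the velocities.} By Lemma~\ref{lem:velocity}, the products
\begin{equation}\label{eq:products}
\prod_{l=1}^mv^{i_l}(s_l)\qquad\text{and}\qquad\prod_{l=1}^m\widetilde v^{\,i_l}(s_l)
\end{equation}
have the same law whenever $s_1,\ldots,s_m\in G$ are pairwise distinct. To allow repetitions, consider the map $\Phi:G\to L^0$, $\Phi(t):=(v(t),\widetilde v(t))$, and a countable base $(O_k)$ of $L^0$. Remove from $G$ all those sets $\Phi^{-1}(O_k)$ that are finite. The remaining set $G'$ has full measure. For $t\in G'$, every neighborhood of $\Phi(t)$ contains $\Phi(s)$ for infinitely many $s\in G$. Thus, for arbitrary $s_1,\ldots,s_m\in G'$, the two products in \eqref{eq:products} are simultaneous limits in probability of products over pairwise distinct times in $G$. They therefore have the same law.

Fix $t_1,\ldots,t_p\in G'$. We have shown that corresponding monomials in the vectors $(v^i(t_j))_{i,j}$ and $(\widetilde v^{\,i}(t_j))_{i,j}$ have the same law. By Step 2 and Theorem~\ref{thm:monomial}~(i), applied with $\eta_*$, the two vectors have the same law.

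\emph{Step 4: the absolutely continuous parts.} Let $\tau_1,\tau_2,\ldots$ be independent uniform random variables on $(0,1)$, independent of both paths. Since $G'$ has full measure, Step 3 shows that the sequences $(\tau_k,v(\tau_k))_k$ and $(\tau_k,\widetilde v(\tau_k))_k$ have the same law. The law of large numbers, applied conditionally on the path, gives for every $t$
\[
\frac1n\sum_{k=1}^nv(\tau_k)\mathbf 1_{\{\tau_k\leq t\}}\longrightarrow\int_0^tv(s)\,ds=Z(t)\qquad\text{almost surely}.
\]
The same averages of $\widetilde v$ converge to $A(t):=\int_0^t\widetilde v(s)\,ds$. Hence $Z$ and $A$ have the same finite-dimensional distributions, and thus the same law.

\emph{Step 5: the singular part.} Since $A$ is the absolutely continuous part of $\widetilde Z$, we have
\[
\len(\widetilde Z^i)=\len(A^i)+\len(\widetilde Z^i-A^i).
\]
By Steps 1 and 4, $\len(\widetilde Z^i)$ and $\len(A^i)$ are finite and have the same law. Comparing the expectations of their arctangents shows that they are almost surely equal. Hence $\widetilde Z=A$ almost surely, which proves (i).

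For (ii), we repeat the argument and omit the integrability statements. Lemma~\ref{lem:velocity} and the approximation in Step 3 can be applied to two products at once. Hence corresponding pairs of monomials have the same law, and we use Theorem~\ref{thm:monomial}~(ii).

For (iii), put $w(u):=\eta(3e^{|u|})$. As \eqref{eq:L} fails, we have $J(w)<\infty$. Choose $\phi$ by Corollary~\ref{cor:classical}~(ii) with $\sigma=1$, let $U^\pm$ have the densities \eqref{eq:U}, and set
\[
Z^\pm(t):=t\,\big(e^{U_1^\pm},e^{U_2^\pm},0,\ldots,0\big).
\]
The two laws are different, and $\eta(1+\len(Z^\pm))\leq w(U_1^\pm)+w(U_2^\pm)$ is integrable. If $I$ contains a letter larger than $2$, then $S_I(Z^\pm)=0$. Otherwise $S_I(Z^\pm)=\exp(n^\top U^\pm)/|I|!$, where $n\in\N_0^2$ counts the letters $1$ and $2$ in $I$. The laws of $U^+$ and $U^-$ differ by $2\nu_\phi$, so the assertion follows from \eqref{eq:invisible}.
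\end{proof}

\subsection{Global approximation by functions of single coordinates}

For $\alpha\in(0,1]$, let $\widehat C^\alpha_{d,1}$ be the space of time-extended weakly geometric $\alpha$-H\"older rough paths from \cite[Section~5.2]{CST}, with the uniform topology and the homogeneous H\"older norm $\|\cdot\|_{cc,\alpha}$. Its closed balls are compact, and every $S_I$ is continuous on them. For $\alpha=1$ it is the space of Lipschitz paths, and the norm is the Lipschitz constant of $t\mapsto(t,x(t))$. For every $\alpha$, the line $t\mapsto ty$ has norm $(1+\|y\|^2)^{1/2}$. The space considered in \cite[Remark~5.5]{CST} is
\[
\mathcal W:=\linspan_{\mathbb C}\{\exp(\ii uS_I):\ u\in\R,\ I\text{ a word}\}.
\]

\begin{corollary}\label{cor:W}
Let $d\geq2$ and $\psi=\eta(\|\cdot\|_{cc,\alpha})$, where $\eta:[0,\infty)\to[1,\infty)$ is continuous, non-decreasing, and unbounded. For every $\alpha\in(0,1]$, condition \eqref{eq:L} is necessary for $\mathcal W$ to be dense in $\B_\psi(\widehat C^\alpha_{d,1};\mathbb C)$. For $\alpha=1$ it is also sufficient.
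\end{corollary}
\begin{proof}
A complex measure annihilates $\mathcal W$ if and only if its image under every $S_I$ is zero, and then the same holds for its real and imaginary parts. If \eqref{eq:L} fails, the difference of the two laws in Theorem~\ref{thm:sig}~(iii) is a non-zero annihilating element of $\mathcal M_\psi$.

Let $\alpha=1$, assume \eqref{eq:L}, and suppose that $0\neq\mu\in\mathcal M_\psi$ annihilates $\mathcal W$. Its positive and negative parts have the same mass. After normalization they are mutually singular laws on Lipschitz paths with equal signature marginals. The length is at most the norm, so $\eta(\len)$ is integrable under both. This contradicts Theorem~\ref{thm:sig}~(i).
\end{proof}

For paths of infinite length the velocities are not available. A bounded number of coordinates is still enough, again without any moment condition.

\begin{proposition}\label{prop:2d}
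The law of a random continuous path in $\R^d$ is determined by the joint laws of all $2d$-tuples of its elementary signature coordinates.
\end{proposition}
\begin{proof}
Let $\mu$ be the difference of two laws for which these joint laws agree. By \eqref{eq:elementary},
\[
M_i(x):=\sup_t|x^i(t)|=\lim_{m\to\infty,\ m\text{ even}}\big(m!\,S_{i^m0}(x)\big)^{1/m}.
\]
For each $i$, let $I_i$ be a word in the letters $0$ and $i$. Such words are elementary, so the image of $\mu$ under $(M_1,\ldots,M_d,S_{I_1},\ldots,S_{I_d})$ is zero. By \eqref{eq:elementary}, every $S_{I_i}$ is bounded on $B_R:=\{\max_iM_i\leq R\}$. Hence $\int_{B_R}\prod_iS_{I_i}\,d\mu=0$.

For words in the letters $0$ and $i$, the shuffle identity extends to all continuous paths by continuity. Thus $\mu|_{B_R}$ annihilates all polynomials in the functions
\[
S_{i0^{k+1}}(x)=\int_0^1x^i(t)\frac{(1-t)^k}{k!}\,dt,\qquad i=1,\ldots,d,\quad k\in\N_0.
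\]
These are bounded on $B_R$, so by the Weierstrass theorem the image of $\mu|_{B_R}$ under any finite number of them is zero. They form a countable point separating family of continuous functions on a Polish space and therefore generate its Borel $\sigma$-algebra. Hence $\mu|_{B_R}=0$ for every $R$.
\end{proof}

\begin{remark}
For absolutely continuous paths and $d\geq2$, Theorem~\ref{thm:sig} shows that the smallest order of marginals that always determines the law is exactly two. For general continuous paths we only obtain a number between $2$ and $2d$. We also leave open whether \eqref{eq:L} is sufficient in Corollary~\ref{cor:W} when $\alpha<1$, and whether Theorem~\ref{thm:sig}~(i) needs a moment condition when $d=1$.
\end{remark}

\appendix

\section{Proofs of Lemmas~\ref{lem:length} and~\ref{lem:velocity}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Write $y=x^i$. By \eqref{eq:elementary}, we have $(m!)^nS_{I_{m,n}}(x)=\int_{\Delta_n}\prod_{j=1}^n(y_{t_{j-1},t_j})^m\,dt$. The $L^m$-norms of a continuous function on the simplex converge to its supremum norm. Hence the inner limit equals $n\Lambda_n$, where
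\[
\Lambda_n:=\max_{0=t_0\leq t_1\leq\dots\leq t_n\leq1}\ \prod_{j=1}^n|y_{t_{j-1},t_j}|^{1/n}.
\]
The inequality of arithmetic and geometric means gives $n\Lambda_n\leq\len(y)$.

Conversely, let $0<\ell<\len(y)$, and choose $s_0<\dots<s_r$ in $[0,1]$ with $\ell':=\sum_{k=1}^r|y_{s_{k-1},s_k}|>\ell$. Put $\varepsilon:=\ell/n$ and $\tau_0:=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $|y_{\tau_{j-1},\tau_j}|=\varepsilon$. By uniform continuity this procedure stops after a finite number $N$ of steps. The step function that equals $y(\tau_j)$ at time $t$, where $\tau_j$ is the last of these times not exceeding $t$, has total variation $N\varepsilon$ and stays within distance $\varepsilon$ of $y$. Thus $\ell'\leq N\varepsilon+2r\varepsilon$. For large $n$ it follows that $N\varepsilon\geq\ell$, that is, $N\geq n$. The choice $t_j=\tau_j$ then gives $n\Lambda_n\geq n\varepsilon=\ell$.
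\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:velocity}]
The constants $c,C>0$ below may depend on $t_1,\ldots,t_m$, but not on $K$, which we take large. Put $k:=k_0+\dots+k_m$ and $p_j:=k_j/k$. For $s\in\Delta_m$, let $u_j:=s_{j+1}-s_j$, $j=0,\ldots,m$. Integrating out the letters $0$ gives
\[
|I_K|!\,S_{I_K}(x)=\int_{\Delta_m}D_K(s)\,dx^{i_1}(s_1)\cdots dx^{i_m}(s_m),\qquad D_K(s):=(k+m)!\prod_{j=0}^m\frac{u_j^{k_j}}{k_j!}.
\]
Here $D_K$ is a Dirichlet density, so $\int_{\Delta_m}D_K(s)\,ds=1$. We write it as
\[
D_K(s)=\Big((k+m)!\prod_{j=0}^m\frac{p_j^{k_j}}{k_j!}\Big)\exp\Big(-k\sum_{j=0}^mp_j\log\frac{p_j}{u_j}\Big).
\]
By Stirling's formula, the first factor is at most $CK^{m/2}$. By Pinsker's inequality, the sum in the exponent is at least $\frac12(\sum_j|p_j-u_j|)^2$. Since $p_j=t_{j+1}-t_j+O(1/K)$, we have $\max_j|s_j-t_j|\leq\sum_j|p_j-u_j|+O(1/K)$. Consequently,
\begin{equation}\label{eq:gauss}
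0\leq D_K(s)\leq C\prod_{j=1}^mg_K(s_j-t_j),\qquad g_K(u):=\sqrt K\,e^{-cKu^2}.
\end{equation}

Decompose $dx^{i_j}(s)=\dot x^{i_j}(t_j)\,ds+\lambda_j(ds)$ on $[0,1]$. As $t_j$ is a Lebesgue point, we have $|\lambda_j|([t_j-h,t_j+h])=h\,\theta_j(h)$ for a bounded function $\theta_j$ on $(0,\infty)$ with $\theta_j(h)\to0$ as $h\to0$. Fubini's theorem and dominated convergence give
\begin{align*}
\int g_K(s-t_j)\,|\lambda_j|(ds)&=\int_0^\infty-g_K'(h)\,h\,\theta_j(h)\,dh\\
&=\int_0^\infty2cu^2e^{-cu^2}\theta_j\big(u/\sqrt K\big)\,du\longrightarrow0,
\end{align*}
whereas $\int_\R g_K$ does not depend on $K$. Now expand the product of the $m$ decomposed measures. The term that contains no $\lambda_j$ equals $\prod_j\dot x^{i_j}(t_j)$. By \eqref{eq:gauss}, every other term tends to zero.
\end{proof}

\end{document}
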